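# The Price of Clustering in Augmented Quantization: Sharp Dimension-Free Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented quantization fits a mixture to a sample by splitting the sample into clusters and fitting one representative to each cluster in Wasserstein distance. The resulting quantization error dominates the distance between the sample and the mixture. We ask the converse question: how much larger can the best quantization error be than the best mixture error? For Dirac representatives the two agree. We determine the worst-case order of their ratio, the *price of clustering*, for representatives with independent Dirac or uniform marginals. With $n$ points and $\ell\ge2$ representatives, the price is of order $\ell$ for $\mathcal W_1$. For $\mathcal W_p$ with $p>1$ and $\ell$ fixed, it is of order $n^{(p-1)/(2p-1)}$, which is $n^{1/3}$ for the quadratic cost. Against a mixture with prescribed weights $w_j$, it is of order $(\sum_j w_j^{1-p})^{1/p}$. The upper bounds hold for every sample, with constants independent of the dimension. They rest on a result valid for all log-concave representatives: up to a constant factor, the best quantization error is the minimum of an explicitly penalized Wasserstein distance.

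## 1 Introduction

In risk analysis, the inputs that lead a simulator to a hazardous outcome are often summarized by a few scenarios. Sire et al. (2023) model a scenario as a distribution with independent marginals, each of them a Dirac or a uniform measure. We call such a distribution a *box*. A narrow marginal points to an influential input, and a wide one to an input that matters little. Since a mixture of boxes need not have a density, they fit it in Wasserstein distance, by an extension of $k$-means called Augmented Quantization (AQ).

The quantity of interest is the *global error*, the distance between the sample and the mixture. AQ minimizes a surrogate, the *quantization error*, which partitions the sample and compares each cluster with its own representative. Proposition 1 of Sire et al. (2023) shows that the global error is at most the quantization error, so a good clustering gives a good mixture. It does not say whether a good mixture gives a good clustering. If it does not, the surrogate will reject mixtures that describe the data well.

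A small example shows what can happen. Take $p=2$, and let the sample consist of $n$ equally spaced quantiles of
$$(1-\omega)\,\mathcal U(0,\tfrac34)+\omega\,\mathcal U(\tfrac14,\tfrac12),$$
where $\omega$ is small. This mixture has a global error of order $1/n$. A clustering has two obvious options.

- It can keep the light scenario. Only $n\omega$ points are then available to imitate $\mathcal U(\frac14,\frac12)$, and the error is of order $1/(n\sqrt\omega)$.
- It can ignore the light scenario, with an error of order $\omega$.

For $\omega=n^{-2/3}$, both options lose a factor $n^{1/3}$. We prove that no clustering into two boxes does better. Our main result is that, up to a factor depending only on the number of scenarios, no sample in any dimension is worse.

Section 2 discusses earlier work and states the results. Section 3 describes the steps that turn a mixture into a clustering. Section 4 proves the lower bounds on toy problems, Section 5 draws consequences for sensitivity analysis, and Section 6 concludes. The longer proofs are in the appendices.

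## 2 The price of clustering

### 2.1 Challenges in comparing clusterings and mixtures

For Dirac representatives the best global error equals the best quantization error, because each point can be given entirely to its nearest center (Pollard, 1982; Canas & Rosasco, 2012). For other representatives, an optimal coupling shares a point between several components, and it has to be rounded. For Gaussian mixtures, Delon and Desolneux (2020) compare a componentwise transport cost with $\mathcal W_2$. Their reverse inequality has an additive term given by the variances of the components. Xu and Strohmer (2024) study partitions in which every cluster imitates the whole sample. Equal-weight quantization (Chevallier, 2018; Quattrocchi, 2024) measures how well freely placed points imitate one measure, at rates that depend on the dimension.

Here the points are prescribed, the components are different and may overlap, and we want a multiplicative bound. We know of no earlier result of this kind. Some assumption on the representatives is necessary. The empirical measure of $(0,1,2)$ is the equal mixture of $\frac23\delta_0+\frac13\delta_1$ and $\frac13\delta_1+\frac23\delta_2$, but no cluster has either of these as its empirical measure. Log-concavity, which holds for boxes and for Gaussians, turns out to be enough.

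### 2.2 Problem formulation

Fix $1\le p<\infty$, integers $\ell\le n$, and a sample $(x_i)_{i=1}^n$ in $\mathbb R^m$ with empirical measure $\mu_n$. Repeated points are treated as distinct members of the sample. We write $B(y,r)$ for the closed Euclidean ball. The symbol $\lesssim$ hides a constant **depending only on $p$**.

For finite measures of equal mass, $\mathcal W_p(\alpha,\beta)^p$ is the minimum of $\int|x-y|^p\,d\pi$ over their couplings, without normalization. Adding couplings gives
$$\mathcal W_p(\alpha+\alpha',\beta+\beta')^p\le \mathcal W_p(\alpha,\beta)^p+\mathcal W_p(\alpha',\beta')^p. \tag{1}$$

Let $\mathbf R=(R_1,\dots,R_\ell)$ be probability measures from a family $\mathcal R$. A clustering $\mathbf C=(C_1,\dots,C_\ell)$ is a partition of the sample into parts of sizes $n_j$. Empty parts are allowed and contribute nothing. A nonempty part is identified with its empirical measure.

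**Definition 1 (Global and quantization errors).** For a probability vector $w$ and a clustering $\mathbf C$,
$$\epsilon_p(w,\mathbf R):=\mathcal W_p\Big(\mu_n,\sum_j w_jR_j\Big),\qquad \mathcal E_p(\mathbf C,\mathbf R):=\Big(\sum_j\frac{n_j}{n}\,\mathcal W_p(C_j,R_j)^p\Big)^{1/p}.$$

These are the errors of Sire et al. (2023), except that $w$ need not be of the form $(n_j/n)_j$. This freedom only strengthens our upper bounds.

**Definition 2 (Price of clustering).** Let $\epsilon_p^\star$ and $\mathcal E_p^\star$ be the infima of the two errors over all their arguments, with $\mathbf R\in\mathcal R^\ell$. The price of clustering is $\mathcal E_p^\star/\epsilon_p^\star$, with $0/0:=1$.

By (1), the price is at least $1$.

### 2.3 From clustering to a penalized global error

For a probability measure $R$ and $0<t\le\frac12$, let
$$u_{R,t}(y):=\min\{r\ge0:\ R(B(y,r))\ge t\}.$$
This radius underlies the distance to a measure of Chazal et al. (2011).

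**Definition 3 (Resolution and penalty).** The resolution of $R$ at mass $a>0$ is
$$h_p(R,a):=\|u_{R,t}\|_{L^p(R)},\qquad t=1/\max(2,\lfloor a\rfloor).$$
The penalty of a mixture is
$$\mathrm{Pen}_p(w,\mathbf R):=\Big(\sum_{j:\,w_j>0}w_j\,h_p(R_j,nw_j)^p\Big)^{1/p}.$$

The penalty depends on the sample only through its size, and it vanishes for Dirac representatives.

**Proposition 1 (Implicit penalty).** *Let $R_1,\dots,R_\ell$ be log-concave.*

*(a) For every $w$, there is a clustering with $|n_j-nw_j|<1$ for all $j$ and*
$$\mathcal E_p(\mathbf C,\mathbf R)\le\epsilon_p(w,\mathbf R)+c_p\,\mathrm{Pen}_p(w,\mathbf R),$$
*where $c_p$ depends only on $p$.*

*(b) For every clustering, the weights $w_j=n_j/n$ satisfy*
$$\epsilon_p(w,\mathbf R)+\mathrm{Pen}_p(w,\mathbf R)\le26\,\mathcal E_p(\mathbf C,\mathbf R).$$

The proof is in Appendix A. It follows that $\mathcal E_p^\star$ is comparable to $\inf(\epsilon_p+\mathrm{Pen}_p)$, uniformly in $m$, $n$ and $\ell$.

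### 2.4 Bounds on the price

For positive weights, put $\Lambda_p(w):=(\sum_jw_j^{1-p})^{1/p}$. Jensen's inequality gives $\Lambda_p(w)\ge\Lambda_1(w)=\ell$.

**Proposition 2 (Upper bounds).** *Take any sample in any dimension, log-concave representatives $\mathbf R$, and positive weights $w$. Write $\epsilon=\epsilon_p(w,\mathbf R)$.*

*(a) We have $\min_{\mathbf C}\mathcal E_p(\mathbf C,\mathbf R)\lesssim\ell^{1/p}\,n^{1-1/p}\,\epsilon$.*

*(b) If the $R_j$ are boxes, then $\min_{\mathbf C}\mathcal E_p(\mathbf C,\mathbf R)\lesssim\Lambda_p(w)\,\epsilon$.*

*(c) If the $R_j$ are boxes, then $\min_{\mathbf C}\mathcal E_p(\mathbf C,\mathbf R)\lesssim\ell^3\,n^{(p-1)/(2p-1)}\,\epsilon$.*

The representatives are not changed, so these bounds apply to any subfamily, such as boxes with prescribed widths. The lower bounds hold even when the clustering may choose new representatives and new weights.

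**Proposition 3 (Sharpness).** *Let $m\ge1$. In (a) and (b), $\mathcal R$ is the family of all boxes.*

*(a) For all positive weights $w$ and all $\delta\in(0,1)$, there are boxes $\mathbf R$ and, for every large $n$, a sample such that*
$$\mathcal E_p^\star\ge(1-\delta)\,\Lambda_p(w)\,\epsilon_p(w,\mathbf R)>0.$$

*(b) For $p>1$ and $\ell\ge2$, there is $c(p,\ell)>0$ such that, for every large $n$, some sample has price at least $c(p,\ell)\,n^{(p-1)/(2p-1)}$.*

*(c) For $p>1$ and $\ell=2$, the exponent $1-1/p$ in Proposition 2(a) cannot be lowered.*

The worst-case price for boxes is therefore $\Theta(\ell)$ for $p=1$. It is $\Theta(n^{(p-1)/(2p-1)})$ for $p>1$ and fixed $\ell\ge2$.

## 3 Construction steps

By Proposition 1, we need to bound the penalty by the global error. The link between them is a spanning forest of the sample.

We give each sample point mass one and set
$$\xi=\sum_i\delta_{x_i},\qquad a_j=nw_j,\qquad\rho=\sum_ja_jR_j,\qquad\tau=\mathcal W_p(\xi,\rho)=n^{1/p}\epsilon.$$
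Let $d_j$ be the $L^p(R_j)$ norm of the distance to the sample. Then
$$\sum_ja_jd_j^p\le\tau^p. \tag{2}$$

A log-concave probability measure $R$ has a log-concave density on the affine hull of its support (Borell, 1975). In particular, it has no atom unless it is a Dirac measure. We use two further classical facts.

*Dilation* (Lovász & Simonovits, 1993; see also Fradelizi, 2009). For $s\ge1$,
$$1-R(B(z,sr))\le\big(1-R(B(z,r))\big)^{(s+1)/2}. \tag{3}$$

*Isoperimetry* (Dyer & Frieze, 1991; Lovász & Simonovits, 1993). If a convex body of diameter $D$ is partitioned into Borel sets $S_1,S_2,S_3$ with $\mathrm{dist}(S_1,S_2)\ge r$, then
$$R(S_3)\ge\frac{2r}{D}\min\{R(S_1),R(S_2)\}. \tag{4}$$

Apply (3) to $B(z,\theta r)$ with $s=1/\theta$, and use $-\log(1-b)\le(2\log2)\,b$ for $b\le\frac12$. This gives a small-ball estimate, as in Latała (1999):
$$R(B(z,\theta r))\le3\theta\,R(B(z,r))\qquad\text{if }0<\theta\le1\text{ and }R(B(z,r))\le\tfrac12. \tag{5}$$

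### 3.1 Finding a forest from a mixture

Let $\mathcal F$ be a minimum spanning tree of the sample with its $\ell-1$ longest edges deleted.

**Lemma 1 (Short spanning forest).** *If the $R_j$ are log-concave, then*
$$\sum_{e\in\mathcal F}|e|^p\le49\cdot4^p\,\tau^p.$$

*Proof.* Let $\pi$ be an optimal coupling of $\xi$ and $\rho$, and put $M(r)=\pi\{|x-y|>r\}$. Let $N(r)$ be the number of connected components of the graph joining sample points at distance at most $r$. We claim that
$$N(4r)\le\ell+49M(r). \tag{6}$$

For a component $A$ at scale $4r$, let $A_r$ be its closed $r$-neighborhood. The sets $A_{2r}$ are pairwise disjoint. Hence at most $\ell$ components satisfy $R_j(A_r)>\frac12$ for some $j$.

Consider any other component $A$, with $k$ points, and pick $z\in A$. Fix $j$ and put $b=R_j(A_r)\le\frac12$. Since $A_r\subset B(z,4kr)$, inequality (3) gives
$$R_j(B(z,12kr))\ge1-(1-b)^2\ge\tfrac32b.$$
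Partition this ball into $S_1=A_r$, the shell $S_3=A_{2r}\setminus A_r$, and the remainder $S_2$. Either $R_j(S_3)\ge b/4$ or $R_j(S_2)\ge b/4$. Using (4) in the second case, we obtain $R_j(S_3)\ge b/(48k)$ in both.

Multiplying by $a_j$ and summing gives $\rho(A_r)\le48k\,\rho(S_3)$. We also have $k\le\rho(A_r)+\pi\{x\in A,\ |x-y|>r\}$. Dividing by $k$,
$$1\le48\,\rho(A_{2r}\setminus A_r)+\pi\{x\in A,\ |x-y|>r\}.$$
The shells are disjoint, and their points are farther than $r$ from the sample. Their total $\rho$-mass is thus at most $M(r)$, and summing over $A$ proves (6).

By Kruskal's algorithm, exactly $(N(r)-\ell)_+$ edges of $\mathcal F$ are longer than $r$ (compare Chazelle et al., 2005). Therefore
$$\sum_{e\in\mathcal F}|e|^p\le49\int_0^\infty pr^{p-1}M(r/4)\,dr=49\cdot4^p\tau^p.\qquad\square$$

By Hölder's inequality, the total length of $\mathcal F$ satisfies
$$L_{\mathcal F}\le196\,n^{1-1/p}\tau=196\,n\epsilon. \tag{7}$$

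### 3.2 Moving mass along a forest

The next lemma is a discrete analogue of the comparison between Wasserstein distances and negative Sobolev norms (Peyre, 2018).

**Lemma 2 (Transport on a forest).** *Let $\xi$ be the counting measure on the vertices of a forest, and put $S=\sum_e|e|^p$. Let $\beta\ge0$ be a measure on the vertices that gives each tree the same mass as $\xi$ does. If $(\xi-\beta)_+$ has mass at most $F$, where $F\ge1$, then*
$$\mathcal W_p(\xi,\beta)\le pF\,S^{1/p}.$$

*Proof.* First let $F=1$. Route $(\xi-\beta)_+$ to $(\beta-\xi)_+$ along simple paths. The flow across an edge is at most one, and so is the total flow leaving a vertex. Each vertex can therefore send its outgoing flow to its neighbors out of its own unit of mass. This transports $\xi$ to $\beta$ at cost at most $S$.

In general, put $\gamma=(1-1/F)\xi+\beta/F$. The first case applies to $\xi$ and $\gamma$, and (1) applies to $\gamma$ and $\beta$. Hence
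$$\mathcal W_p(\xi,\beta)\le S^{1/p}+(1-1/F)^{1/p}\,\mathcal W_p(\xi,\beta).$$
We conclude from $1-(1-1/F)^{1/p}\ge1/(pF)$. $\square$

### 3.3 Bounding the penalty from the forest

A measure that lies close to a short forest has a small resolution.

**Lemma 3 (Resolution near a forest).** *Let $R$ be log-concave. Let $\Gamma$ be a union of at most $\ell$ polygonal trees of total length $L$, single points being allowed. Put $d=\|\mathrm{dist}(\cdot,\Gamma)\|_{L^p(R)}$. Then, for every $a>0$,*
$$h_p(R,a)\lesssim\ell d+L/a^{1/p}.$$
*If $R$ is a box, then $h_p(R,a)\lesssim\ell d+L/a$.*

The proof is in Appendix B.

*Proof of Proposition 2(a) and (b).* Apply Lemma 3 to each $R_j$ with $\Gamma=\mathcal F$, so that $d\le d_j$. By (2) and (7),
$$\mathrm{Pen}_p(w,\mathbf R)^p\lesssim\ell^p\epsilon^p+\ell L_{\mathcal F}^p/n\lesssim\ell\,n^{p-1}\epsilon^p,$$
where we used $\ell\le n$. For boxes we get instead
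$$\mathrm{Pen}_p(w,\mathbf R)^p\lesssim\ell^p\epsilon^p+(L_{\mathcal F}/n)^p\sum_jw_j^{1-p}\lesssim\Lambda_p(w)^p\epsilon^p.$$
Proposition 1(a) completes the proof. $\square$

For part (c), the light representatives have to be removed first. Appendix C uses Lemma 2 to transfer their mass to heavier ones.

## 4 Toy problems for the lower bounds

We prove Proposition 3 on the real line. In higher dimensions, place the examples on the first axis. Projection onto that axis maps boxes to boxes and does not increase $\mathcal W_p$, so the lower bounds persist.

The *quantile sample* of a measure with quantile function $Q$ is $x_i=Q((i-\frac12)/n)$. Put $\kappa=\frac12(p+1)^{-1/p}$. A measure with at most $k$ atoms is at distance at least $\kappa\lambda/k$ from the uniform distribution on an interval of length $\lambda$, with equality for the quantile sample (Graf & Luschgy, 2000). A clustering with weights $v_j=n_j/n$ and intervals of lengths $\lambda_j$ therefore satisfies
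$$\mathcal E_p(\mathbf C,\mathbf R)^p\ge\frac{\kappa^p}{n^p}\sum_{j:\,v_j>0}v_j^{1-p}\lambda_j^p. \tag{8}$$
We call $v_j/\lambda_j$ the *height* of the $j$th interval.

### 4.1 Overlapping scenarios: proof of Proposition 3(a)

Fix a small $\eta>0$. Choose intervals with $[\eta,1-\eta]\subset I_j\subset[0,1]$, with $2\ell$ distinct endpoints and with distinct heights $w_j/|I_j|$. Let $R_j=\mathcal U(I_j)$, let $f$ be the density of $\mu=\sum_jw_jR_j$, and take the quantile sample of $\mu$.

The quantile function is continuous and piecewise affine. Moreover $f\ge1$ on $[\eta,1-\eta]$, and $f\ge w_{\min}:=\min_jw_j$ on its support. Hence
$$\lim_n\,n\,\epsilon_p(w,\mathbf R)=\kappa\Big(\int_{f>0}f^{1-p}\Big)^{1/p}\le\kappa\,(1+2\eta w_{\min}^{1-p})^{1/p}. \tag{9}$$

The representation of $\mu$ by at most $\ell$ intervals is unique. Indeed, the $\ell$ upward jumps of $f$ use up all the left endpoints, and the $\ell$ downward jumps use up all the right endpoints. Each jump then equals the height of its interval. Since the heights are distinct, they determine how the endpoints are paired.

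Choose clusterings and intervals with error at most $\mathcal E_p^\star+n^{-2}$. This is $O(1/n)$ by Proposition 2(b), so the associated mixtures converge to $\mu$. Any subsequence has a further subsequence along which the weights converge. An interval with positive limiting weight stays bounded, since it approaches a cluster contained in $[0,1]$. We may thus assume that it converges, and its limit is nondegenerate because $\mu$ has no atom.

By uniqueness, the limits are the pairs $(w_j,I_j)$, up to order. Now (8) gives
$$\liminf_n\,n\,\mathcal E_p^\star\ge\kappa(1-2\eta)\Lambda_p(w).$$
Compare with (9) and take $\eta$ small. $\square$

### 4.2 A light scenario: proof of Proposition 3(b)

Fix distinct points $b_1,\dots,b_{\ell-2}$ in $(\frac34,1]$. Put $\omega=\lceil n^{(p-1)/(2p-1)}\rceil/n$, and take the quantile sample of
$$\mu=\omega_0\,\mathcal U(0,\tfrac34)+\omega\,\mathcal U(\tfrac14,\tfrac12)+\frac{\lfloor n/\ell\rfloor}{n}\sum_i\delta_{b_i},$$
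where $\omega_0\to2/\ell$ normalizes the mass. All weights are multiples of $1/n$, and the density on $[0,\frac34]$ is bounded below. Hence $\epsilon_p^\star\le\mathcal W_p(\mu_n,\mu)=O(1/n)$. It suffices to show that $\liminf\mathcal E_p^\star/\omega>0$.

Suppose instead that, along a subsequence, some clusterings have error $o(\omega)$. Discard their empty clusters. Since $1/n=o(\omega)$, their mixtures $\nu$ satisfy $\mathcal W_1(\nu,\mu)=o(\omega)$. We show that $\nu$ must have at least $\ell+1$ components.

*Long intervals are high.* Put $\lambda=1/(8\ell+4)$. By (8) and the choice of $\omega$,
$$\lambda_j\,(v_j/\lambda_j)^{1-p}=o(n^p\omega^p)=o(\omega^{1-p})$$
whenever $\lambda_j>0$. For the intervals of length at least $\lambda$, the ratio of height to $\omega$ therefore tends to infinity.

*Three intervals meet $[0,\frac34]$.* For $i=1,2,3$, the interval $(\frac{i-1}4,\frac i4)$ contains an open interval $J_i$ of length $\lambda$ free of endpoints of components. Let $S_i$ be the set of components covering $J_i$. On $J_i$, the density of $\nu$ is the sum $g_i$ of their heights.

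Testing $\nu-\mu$ against the 1-Lipschitz function $\mathrm{dist}(\cdot,J_i^c)$ shows that $g_i$ is within $o(\omega)$ of the density of $\mu$ on $J_i$. So $g_2-g_1$ and $g_2-g_3$ are both $(4+o(1))\omega$.

If $S_1$ and $S_2$ were nested, $|g_2-g_1|$ would be zero or much larger than $\omega$. They are therefore not nested, and neither are $S_3$ and $S_2$. Pick
$$j_1\in S_1\setminus S_2,\qquad j_2\in S_2,\qquad j_3\in S_3\setminus S_2.$$
An interval covering $J_1$ and $J_3$ also covers $J_2$, so these three components are distinct.

*Each atom needs one more component.* Fix $r>0$ such that the intervals $[b_i-4r,b_i+4r]$ are disjoint from each other and from $[0,\frac34]$. Then
$$\nu([b_i-r,b_i+r])\ge1/\ell-o(1),\qquad\nu\{2r\le|y-b_i|\le3r\}=o(1).$$
Some component contributes at least $1/\ell^2-o(1)$ to the first set. If it were not contained in $[b_i-3r,b_i+3r]$, it would contribute at least half as much to the second. This yields $\ell-2$ further components, a contradiction. $\square$

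The example uses only the widths $0$, $\frac14$ and $\frac34$. The lower bound thus also holds for the restricted family of Sire et al. (2023).

### 4.3 A thin tail: proof of Proposition 3(c)

Let $R_1=\mathcal U(0,1)$, and let $R_2$ have the log-concave density $sy^{s-1}$ on $[0,1]$, with $s>1$. The quantile sample of $\frac12(R_1+R_2)$ has global error $O(1/n)$.

A clustering whose error is below a small constant gives $R_2$ weight at least $\frac14$, since its mixture is close to $\frac12(R_1+R_2)$. The quantile function of $C_2$ is constant on $(0,1/n)$, so
$$\mathcal W_p(C_2,R_2)^p\ge\min_x\int_0^{1/n}|q^{1/s}-x|^p\,dq=c(p,s)\,n^{-1-p/s}$$
with $c(p,s)>0$. The ratio of the two errors is thus at least of order $n^{1-1/p-1/s}$, and $s$ is arbitrary. $\square$

## 5 Application to sensitivity analysis

### 5.1 Minimum scenario weights

To keep the scenarios interpretable, Sire et al. (2023) focus on those whose weight exceeds a threshold $p_{\min}$. The same threshold controls the price of clustering, since $w_j\ge p_{\min}$ for all $j$ implies $\Lambda_p(w)\le1/p_{\min}$.

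By Proposition 2(b), a minimizer of the quantization error has a global error at most $O(1/p_{\min})$ times that of any such mixture from the same family. The factor depends neither on the number of inputs nor on the sample size. Proposition 3(a), with equal weights, shows that the order $1/p_{\min}$ is attained by the quantization error.

For $p=2$, the guarantee survives when representatives are fitted marginal by marginal, as they are in AQ. Let $\mathcal R$ be a product of one-dimensional families, and let $\hat R$ be the marginal fit to a cluster $C$. With superscripts denoting marginals, every $R\in\mathcal R$ satisfies
$$\mathcal W_2(R,\hat R)^2=\sum_k\mathcal W_2(R^k,\hat R^k)^2\le4\sum_k\mathcal W_2(C^k,R^k)^2\le4\,\mathcal W_2(C,R)^2.$$
Hence $\mathcal W_2(C,\hat R)\le3\,\mathcal W_2(C,R)$.

### 5.2 Choosing between equal mixtures

Sire et al. (2023) illustrate non-identifiability with
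$$\tfrac12\,\mathcal U(0,1)+\tfrac12\,\mathcal U(\tfrac12,1)=\tfrac14\,\mathcal U(0,\tfrac12)+\tfrac34\,\mathcal U(\tfrac12,1).$$
The left side suggests that the input is irrelevant in half of the failures. The right side suggests that it is constrained in all of them.

The global error cannot distinguish the two descriptions, but the quantization error does. Take $p=2$ and the quantile sample, with $n$ divisible by $4$. The right side achieves $\mathcal E_2^2=1/(9n^2)$. By (8), every clustering that uses both representatives of the left side has
$$\mathcal E_2^2\ge\frac1{12n^2}\min_{0<v<1}\Big(\frac1v+\frac1{4(1-v)}\Big)=\frac3{16n^2}.$$
The objective thus prefers the description with no wide marginal, although the data give no reason to. The absence of a wide uniform component can be an effect of the objective.

## 6 Summary and perspectives

For log-concave representatives, the best quantization error is comparable to the best penalized global error, with constants depending only on $p$. For boxes, we have found the worst-case order of the resulting loss, both as a function of the weights and as a function of the sample size. Neither depends on the dimension.

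The factor $\ell^3$ in Proposition 2(c) is not claimed to be optimal, and the joint dependence on $\ell$ and $n$ remains open for $p>1$. For general log-concave families and $p>1$, we have shown sharpness only of the exponent of $n$. The extremal samples are very regular, as quasi-Monte Carlo samples are, and the typical price for independent samples may be much smaller.

Finally, our results concern the optimum of the AQ objective. They do not show that the AQ iterations reach it.

## Appendix A. Proof of Proposition 1

The function $u=u_{R,t}$ is 1-Lipschitz and tends to infinity at infinity. If $R$ is log-concave, so is $y\mapsto R(B(y,r))$, and the sublevel sets of $u$ are therefore convex. If moreover $R$ is not a Dirac measure, then $u>0$ everywhere.

### A.1 Replacing a representative by points

**Lemma 4 (Nested point sets).** *Let $R$ be log-concave, $a>0$ and $k=\lfloor a\rfloor$. There are points $z_1,\dots,z_{k+1}$ such that*
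$$\mathcal W_p\Big(\sum_{i\le k'}\delta_{z_i},\,k'R\Big)^p\lesssim k'\,h_p(R,a)^p\qquad\text{for }k'\in\{k,k+1\}.$$

*Proof.* The Dirac case is trivial, so we exclude it. Write $h=h_p(R,a)$, and let $u$ be the corresponding radius.

If $k\le1$, then $t=\frac12$. Put all points at a minimizer $z$ of $u$. Integrating the tail bound (3) gives $\int|y-z|^p\,dR\lesssim u(z)^p\le h^p$, as required.

Now let $k\ge2$, so that $t=1/k$.

*Centers.* We select centers greedily, following Mettu and Plaxton (2003). Let $y_i$ minimize $u$ on the closed set
$$\{y:\ |y-y_{i'}|\ge3u(y)\text{ for all }i'<i\},$$
as long as this set is nonempty. The radii $u_i=u(y_i)$ are nondecreasing, and $|y_i-y_{i'}|\ge3\max(u_i,u_{i'})$ for $i\ne i'$. The balls $B(y_i,u_i)$ are thus disjoint. Each has $kR$-mass at least one, so the selection stops.

By considering the first center that excludes a given point, we see that
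$$\text{for every }y\text{ there is }i\text{ with }|y-y_i|<3u(y)\text{ and }u_i\le u(y). \tag{10}$$

We have $u\ge\frac23u_i$ on $B(y_i,u_i)$. Indeed, if $y$ lies in this ball and $u(y)<u_i$, the index $i'$ given by (10) differs from $i$. Then $3u_i\le|y_i-y_{i'}|<u_i+3u(y)$. It follows that
$$\sum_iu_i^p\le(3/2)^p\,kh^p. \tag{11}$$

*A tree on the centers.* For $i\ge2$, we find a parent center within $7u_i$ of $y_i$ and strictly closer to $y_1$. If $|y_i-y_1|\le4u_i$, take $y_1$. Otherwise, let $y$ be the point of the segment $[y_i,y_1]$ at distance $4u_i$ from $y_i$. Convexity of the sublevel sets gives $u(y)\le u_i$, and the center provided by (10) has both properties. This defines a tree rooted at $y_1$.

*Integer masses.* Send $kR$ to the nearest centers. By (10) the cost is at most $3^pkh^p$. Each $y_i$ receives mass at least one, since it is the nearest center throughout $B(y_i,u_i)$.

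Next, let each center other than the root send to its parent the fractional part of the total mass initially in its subtree. It can do so out of its own mass. All resulting masses are nonnegative integers, and the cost is at most $7^p\sum_iu_i^p$. With (11), we obtain $\zeta=\sum_{i\le k}\delta_{z_i}$ such that $\mathcal W_p(\zeta,kR)^p\lesssim kh^p$.

*The extra point.* Put $z_{k+1}=z_1$. Lemma 1, with $\ell=1$, gives a tree on $z_1,\dots,z_k$ with $\sum_e|e|^p\lesssim kh^p$. Attach $z_{k+1}$ by an edge of length zero. Lemma 2, with $F=1$, yields
$$\mathcal W_p\big(\zeta+\delta_{z_{k+1}},\,(1+1/k)\zeta\big)^p\lesssim kh^p.$$
Since $\mathcal W_p((1+1/k)\zeta,(k+1)R)^p=(1+1/k)\,\mathcal W_p(\zeta,kR)^p$, the triangle inequality finishes the proof. $\square$

### A.2 Proof of part (a)

We round a fractional matching between sample points and slots, as Shmoys and Tardos (1993) do for generalized assignment. Components of weight zero are ignored.

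Write $a_j=k_j+\theta_j$ with $k_j=\lfloor a_j\rfloor$. Lemma 4 provides $k_j$ *ordinary slots* and one *extra slot* for $R_j$. Let $\zeta_j^0$ be the counting measure of the ordinary slots, and $\zeta_j^1$ that of all the slots. Set
$$P^p=\sum_j\Big[(1-\theta_j)\,\mathcal W_p(\zeta_j^0,k_jR_j)^p+\theta_j\,\mathcal W_p(\zeta_j^1,(k_j+1)R_j)^p\Big].$$
By Lemma 4, $P^p\lesssim n\,\mathrm{Pen}_p(w,\mathbf R)^p$.

By (1), the measure $\bar\zeta=\sum_j[(1-\theta_j)\zeta_j^0+\theta_j\zeta_j^1]$ is within $P$ of $\rho$, hence within $\tau+P$ of $\xi$. An optimal coupling of $\xi$ and $\bar\zeta$ is a fractional bipartite matching. It has degree one at each sample point and each ordinary slot, and degree $\theta_j$ at the extra slot of $R_j$.

The bipartite matching polytope is integral, so this coupling is the mean of a random matching. Almost surely, that matching covers every sample point and every ordinary slot. The indicator $b_j$ that it covers the extra slot of $R_j$ has mean $\theta_j$.

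Let $C_j$ consist of the points matched to slots of $R_j$. Then $n_j=k_j+b_j$ and $|n_j-a_j|<1$. If $Z^p$ is the cost of the matching, the triangle inequality gives
$$n^{1/p}\,\mathcal E_p(\mathbf C,\mathbf R)\le Z+\Big(\sum_j\mathcal W_p(\zeta_j^{b_j},n_jR_j)^p\Big)^{1/p}.$$
Over the random matching, the two terms have $L^p$ norms at most $\tau+P$ and $P$. Some outcome therefore satisfies $n^{1/p}\mathcal E_p(\mathbf C,\mathbf R)\le\tau+2P$. $\square$

### A.3 Proof of part (b)

By (1), $\epsilon_p\le\mathcal E_p$. It remains to show that $h_p(R,k)\le25\,\mathcal W_p(C,R)$ for a cluster $C$ of $k$ points. We may assume that $R$ is not a Dirac measure.

Here $t\le1/k$, and $R(B(x,u(x)/2))<t$ for every $x$. By (5),
$$R(B(x,u(x)/12))\le\frac1{2k}.$$
In any coupling, each $x\in C$ therefore sends at least half of its mass farther than $u(x)/12$. Hence $\|u\|_{L^p(C)}\le24\,\mathcal W_p(C,R)$. Since $u$ is 1-Lipschitz, $\|u\|_{L^p(R)}\le\|u\|_{L^p(C)}+\mathcal W_p(C,R)$. $\square$

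## Appendix B. Proof of Lemma 3

### B.1 Log-concave measures

We may assume that $R$ is not a Dirac measure. Write $h=h_p(R,a)$, which is positive and finite. The level $t$ in Definition 3 satisfies $t\le2/a$. Put $\eta=1/(36\cdot4^p\ell)$.

Traverse each tree by a walk of twice its length, and mark the starting point. After a mark $z$, place the next mark at further arclength $\eta u(z)$, unless the walk ends first. There are finitely many marks, because $u$ is bounded below. Every point of $\Gamma$ is within $\eta u(z)$ of some mark $z$. Omitting the last mark of each tree, we have $\sum_z\eta u(z)\le2L$.

Suppose that $\mathrm{dist}(y,\Gamma)\le\eta u(y)$. Then some mark $z$ satisfies
$$|y-z|\le\eta u(y)+\eta u(z)\le2\eta u(z)+\eta|y-z|,$$
so $y\in B_z:=B(z,3\eta u(z))$. Consequently,
$$h^p\le\eta^{-p}d^p+\sum_z\int_{B_z}u^p\,dR. \tag{12}$$

Put $q_z=u(z)\,R(B(z,u(z)/2))^{1/p}$. On $B(z,u(z)/2)$ we have $u(z)/2\le u\le2u(z)$, and this ball has mass less than $t$. These facts and (5) give
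$$q_z\le2h,\qquad q_z\le t^{1/p}u(z),\qquad\int_{B_z}u^p\,dR\le18\cdot2^p\,\eta\,q_z^p.$$

For the at most $\ell$ last marks, use $q_z^p\le(2h)^p$. For the others, use $q_z^p\le(2h)^{p-1}t^{1/p}u(z)$. Then (12) becomes
$$h^p\le\eta^{-p}d^p+18\cdot4^p\,\eta\ell\,h^p+18\cdot4^p\,t^{1/p}L\,h^{p-1}.$$
The middle term equals $h^p/2$, so one of the other two is at least $h^p/4$. In either case $h\lesssim\ell d+L/a^{1/p}$.

### B.2 Boxes

Let $R$ be a box, $y$ a point of its support, and $z\in\mathbb R^m$. We claim that
$$R(B(y,2r))\ge R(B(z,r))\qquad\text{for all }r\ge0. \tag{13}$$
Let $Y\sim R$. If its $k$th marginal has width $\lambda>0$, then for $s\ge0$,
$$\mathbb P(|Y_k-y_k|\le2s)\ge\min(1,2s/\lambda)\ge\mathbb P(|Y_k-z_k|\le s).$$
If the width is zero, the left side equals one. Thus $|Y_k-y_k|$ is stochastically dominated by $2|Y_k-z_k|$, and independence of the coordinates proves (13).

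By (13), $u\le2\inf u$ on the box, so $h_p(R,a)\le2h_1(R,a)$. The bound of Section B.1 with $p=1$ now gives $h_p(R,a)\lesssim\ell d+L/a$. $\square$

## Appendix C. Proof of Proposition 2(c)

If $\tau=0$, part (a) applies. Assume $\tau>0$ and put
$$K=n^{(p-1)/(2p-1)},\qquad\text{so that}\qquad(n/K)^{p-1}=K^p.$$
We construct new masses $a'_j\ge0$, of sum $n$, such that $\rho'=\sum_ja'_jR_j$ satisfies
$$\mathcal W_p(\xi,\rho')\lesssim\ell^3K\tau,\qquad\sum_{j:\,a'_j>0}a'_j\,h_p(R_j,a'_j)^p\lesssim(\ell^3K\tau)^p. \tag{14}$$
Proposition 1(a), applied with the weights $a'_j/n$, then gives the result.

Split an optimal coupling of $\xi$ and $\rho$ as $\pi=\sum_j\pi_j$, where $\pi_j$ has second marginal $a_jR_j$. Let $\xi_j$ be its first marginal.

### C.1 Groups and anchors

Call the box $R_j$ *dense* if $a_jR_j(B(z,2\tau))\ge1/(4\ell)$ for some $z$. By (13), every point $y$ of a dense box has $\rho(B(y,4\tau))\ge1/(4\ell)$. This mass is coupled with the sample at cost at most $\tau^p$. The distance from $y$ to the sample is therefore at most
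$$4\tau+(4\ell)^{1/p}\tau\le r:=8\ell^{1/p}\tau.$$

Call *groups* the connected components of the sample at scale $2r$. Their closed $r$-neighborhoods are disjoint. A dense box is connected, so it lies in the neighborhood $A_r$ of a single group $A$.

The edges of the minimum spanning tree of length at most $2r$ form a spanning tree $T_A$ of each group. At most $\ell-1$ of them lie outside $\mathcal F$. With $S_A=\sum_{e\in T_A}|e|^p$, Lemma 1 gives
$$\sum_AS_A\lesssim\tau^p+\ell r^p\lesssim\ell^2\tau^p. \tag{15}$$

By Markov's inequality, each sample point sends at least half of its mass within distance $2\tau$. Of this nearby mass, at most $\frac14$ goes to boxes that are not dense. A group $A$ of $n_A$ points thus sends at least $n_A/4$ to dense boxes that meet $A_r$, and hence lie in it. Choose among them an *anchor* $j(A)$ with
$$a_{j(A)}\ge n_A/(4\ell). \tag{16}$$
Different groups have different anchors. For every point of the anchor's box, the nearest sample points belong to $A$.

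### C.2 Removing the light boxes

Let $D$ be the set of indices $j$ that are not anchors and have $a_j<K$. Put $f_A=\sum_{j\in D}\xi_j(A)$. Define
$$a'_j=0\quad(j\in D),\qquad a'_{j(A)}=a_{j(A)}+f_A,$$
and leave the other masses unchanged. By (16), $f_A\le n_A\le4\ell\,a_{j(A)}$.

Let $P_A$ be the image of $R_{j(A)}$ under a nearest-sample-point map. It is a probability measure on $A$. Set
$$\beta=\sum_{j\notin D}\xi_j+\sum_Af_AP_A.$$
This measure gives each group the same mass as $\xi$ does. Moreover $(\xi-\beta)_+\le\sum_{j\in D}\xi_j$, which has mass at most $\ell K$. Lemma 2 and (15) give
$$\mathcal W_p(\xi,\beta)\lesssim\ell K\cdot\ell^{2/p}\tau\le\ell^3K\tau.$$
By (1) and (2),
$$\mathcal W_p(\beta,\rho')^p\le\tau^p+\sum_Af_A\,d_{j(A)}^p\le(1+4\ell)\tau^p.$$
Together these prove the first bound in (14).

### C.3 The remaining penalty

A surviving box that is not an anchor has $a'_j=a_j\ge K$. Lemma 3 with $\Gamma=\mathcal F$, together with (7), gives
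$$a_j\,h_p(R_j,a_j)^p\lesssim\ell^pa_jd_j^p+(n/K)^{p-1}\tau^p.$$
By (2), the sum over these boxes is $\lesssim(\ell^p+\ell K^p)\tau^p$.

For an anchor $j=j(A)$, apply Lemma 3 with the single tree $T_A$. The $p$th power of its length is at most $n_A^{p-1}S_A$. Using (16) and $a'_j\le5\ell a_j$, we get
$$a'_j\,h_p(R_j,a'_j)^p\lesssim a'_jd_j^p+(n_A/a'_j)^{p-1}S_A\lesssim\ell\,a_jd_j^p+\ell^{p-1}S_A.$$
By (2) and (15), the sum over the anchors is $\lesssim\ell^{p+1}\tau^p$. This proves the second bound in (14). $\square$
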